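\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\sprod}[1]{\langle #1\rangle}

\title{Gaussian mixing of arbitrary block operators: an additive bound on the number of slots, with application to massive random access}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
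A hierarchical measurement operator encodes each block of a signal separately and mixes the results over $M$ slots. Gro\ss{} et al.\ found that incoherent block operators allow for fewer slots and left the limits of this trade open. We bound $M$ in terms of the load $\kappa$, the largest energy of the unmixed superposition of a normalized hierarchically sparse signal. For arbitrary block operators with small restricted isometry constants, Gaussian mixing gives the hierarchical restricted isometry property (HiRIP) from $\kappa+d$ slots, up to factors polylogarithmic in the number of blocks. Here $d$ is the description length of a single block. No mixing matrix gives the HiRIP with fewer than a constant times $\kappa$ slots. This determines the number of slots, up to logarithms, for every such family with $d\lesssim\kappa$. The term $d$ cannot be omitted. The result follows from an extension of Gordon's embedding theorem to arbitrary sets of matrices, with logarithmic losses, in which the complexity of a row replaces the number of columns. We apply it to grouped random access with Fourier, deterministic and shared pilots.
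\end{abstract}

\noindent\textbf{Keywords:} Structured compressed sensing, hierarchical sparsity, restricted isometry, Gaussian chaos, random access

\section{Introduction}

\subsection{Hierarchically sparse signals}

Compressed sensing recovers structured vectors from few linear measurements. In communication problems the structure often has two levels: few groups of users are active, and few users are active within each group. Let $\K$ be $\R$ or $\C$, and let $1\le s\le N$ and $1\le\sigma_i\le n_i$.

\begin{defi}
A vector $x=(x_1,\dots,x_N)\in\K^{n_1}\times\dots\times\K^{n_N}$ is \emph{$(s,\sigma)$-sparse} if it has at most $s$ non-zero blocks and each $x_i$ has at most $\sigma_i$ non-zero entries. The \emph{HiRIP constant} $\delta_{s,\sigma}(H)$ of an operator $H$ is the maximum of $|\norm{Hx}^2-1|$ over all such unit vectors.
\end{defi}

A HiRIP constant below $1/\sqrt3$ at three times the sparsity levels guarantees stable and robust recovery by the HiHTP algorithm; see \cite{HiHTP} and \cite[Theorem 1.1]{Flinth}. We write $\delta_k(\cdot)$ for the ordinary restricted isometry constant of order $k$. The letters $C,c$ denote positive absolute constants, which may change from line to line.

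\subsection{Hierarchical measurements in grouped random access}

In the access scheme of Gro\ss, Flinth, Roth, Eisert and Wunder \cite{Gross}, group $i$ uses a pilot matrix $B_i\in\K^{m\times n_i}$. Its signal arrives in $M$ slots with gains $a_i\in\K^M$. The base station observes
\begin{equation}\label{eq:H}
 Hx=\sum_{i=1}^N a_i\otimes B_ix_i .
\end{equation}
The $B_i$ are the \emph{block operators}, and $A=(a_1,\dots,a_N)$ is the \emph{mixing matrix}. We call $A$ \emph{Gaussian} if its entries are independent centered Gaussians of variance $1/M$. They are real, or, when $\K=\C$, possibly circularly symmetric complex. Throughout,
\[
 \delta^*=\max_i\delta_{\sigma_i}(B_i).
\]

If $\delta^*$ and $\delta_s(A)$ are small, then $H$ has the HiRIP \cite{Kron,Gross}. This needs $M\ge s$, and in grouped access $s=N$. Gro\ss{} et al.\ showed that fewer slots can suffice. Let $\mu$ be the largest value of $|\sprod{B_ix_i,B_jx_j}|$ for $i\ne j$ and unit vectors $x_i,x_j$ of sparsity $\sigma_i,\sigma_j$. They proved the HiRIP for Gaussian $A$ with $M\gtrsim 1+(s\mu)^2$, up to a logarithm, and asked whether the square is necessary; see also \cite[Remark 6]{Flinth}.

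Removing the square would not yet give the best trade. For the Fourier pilots of \cite{Gross}, the available bound on $\mu$ is about $\sqrt{\sigma/m}$. A condition linear in $s\mu$ would thus ask for $s\sqrt{\sigma/m}$ slots, while a parameter count suggests $s\sigma/m$. We therefore ask how many slots a \emph{given} family of block operators needs.

\subsection{Contribution and earlier work}

We answer this question up to logarithms when $\delta^*$ is small and the description length of one block is at most the load of the family (Theorem \ref{th:main} and Proposition \ref{prop:lower}). In that range Gaussian mixing is nearly optimal among all mixing matrices. The underlying result, Theorem \ref{th:general}, concerns a Gaussian matrix acting on an arbitrary set of matrices.

For one fixed support, the problem can be treated by matrix concentration \cite{Tropp}. The difficulty is uniformity over the supports. The closest uniform results concern fusion frames \cite{BKR}, which correspond to $\sigma_i=n_i$. There Ayaz, Dirksen and Rauhut \cite{ADR} obtained a bound in which $s\mu$ is \emph{multiplied} by the block dimension. They used the chaos inequality of Krahmer, Mendelson and Rauhut \cite{KMR}, which reduces the problem to a metric entropy estimate. Our main step is a covering argument in which the interaction between blocks and the complexity of one block contribute \emph{additively}.

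For sets of vectors, the embedding dimension is governed by the Gaussian width, by Gordon's theorem \cite{Gordon}. Recent preprints \cite{MCGMT,MGordon} extend Gordon's comparison method to matrix variables, with a view to exact asymptotics. To our knowledge, they do not cover matrices with many more columns than there are slots. Our bounds lose logarithmic factors, but allow any pilot length $m$.

The proofs are collected in Section \ref{sec:proofs}.

\section{HiRIP-properties for Arbitrary Block Operators}

\begin{defi}
The \emph{load} and the \emph{block complexity} of a family $(B_i)$ at sparsity $(s,\sigma)$ are
\begin{align*}
 \kappa&=\max\Big\{\Big\Vert\sum_iB_ix_i\Big\Vert^2:\ x\text{ is $(s,\sigma)$-sparse},\ \norm x=1\Big\},\\
 d&=\log N+\max_i\sigma_i\log(en_i/\sigma_i).
\end{align*}
\end{defi}

The load is only an upper bound on the superposition, which may well vanish on sparse signals. For isometries with orthogonal ranges $\kappa=1$, and for identical isometries $\kappa=s$. We collect the logarithmic losses in
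\[
 \tau(N,\delta)=L^2\log^3(L/\delta),\qquad L=\log(eN/\delta).
\]

\begin{theo}\label{th:main}
Let $B_1,\dots,B_N$ be any block operators with $\delta^*\le1/2$, let $A$ be Gaussian, and let $0<\delta\le1/2$. If
\[
 M\ge C\delta^{-2}\,\tau(N,\delta)\,\big(\kappa\log(eN/s)+d\big),
\]
then, with probability at least $1-e^{-c\delta^2M}$,
\[
 \delta_{s,\sigma}(H)\le\delta+\delta^*+\delta\delta^*.
\]
\end{theo}

The load cannot be avoided by designing the mixing matrix.

\begin{prop}\label{prop:lower}
For any block operators and any $A\in\K^{M\times N}$ with $\eta:=\delta_{s,\sigma}(H)<1$,
\[
 M\ge\frac{1-\eta}{(1+\eta)(1+\delta^*)}\,\kappa .
\]
\end{prop}

Suppose that $\delta^*\le1/5$, and let $M_{\min}$ be the least $M$ for which some mixing matrix gives $\delta_{s,\sigma}(H)\le1/2$. The two results yield
\[
 \kappa/4\ \le\ M_{\min}\ \le\ C(\kappa+d)\log^4(eN).
\]
For every such family with $d\lesssim\kappa$, the load is therefore the required number of slots, up to logarithms.

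\begin{rem}\label{rem:load}
Expanding the square gives $\kappa\le1+\delta^*+(s-1)\mu$. Hence $(s\mu)^2$ can be replaced by $s\mu$, up to logarithms, whenever $d\lesssim s\mu$.

A better estimate is often available. Put $B=[B_1,\dots,B_N]$, and split an $(s,\sigma)$-sparse vector into $\lceil s/t\rceil$ pieces with at most $t$ blocks each. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:split}
 \kappa\le(1+\delta_{t,\sigma}(B))\,\lceil s/t\rceil .
\end{equation}
So if one slot separates $t$ blocks, then $M\gtrsim d$ slots separate $Mt$ blocks, up to logarithms.
\end{rem}

Some dependence on $d$ is necessary.

\begin{prop}\label{prop:example}
For all large $M$ there are real isometries $B_1,\dots,B_N$, with $N=s=4M$ and $\sigma_i=1$, such that
\[
 \kappa\le C,\qquad d\le CM^2,\qquad (s\mu)^2\le CM\log M,
\]
and Gaussian mixing over $M$ slots gives $\delta_{s,\sigma}(H)>1$ with probability tending to one.
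\end{prop}

Thus Gaussian mixing can need order $\sqrt d$ slots at bounded load. The example also shows that the square in the bound of \cite{Gross} is needed, up to a logarithm, if $d$ is unrestricted.

\subsection{Extending the result to arbitrary sets of matrices}

Let $V$ be the matrix with rows $B_ix_i$. Then $Hx$ is the matrix $AV$, so Theorem \ref{th:main} says that a Gaussian matrix preserves Frobenius norms on a certain set of matrices. The hierarchical form of this set is not essential.

\begin{defi}
Let $\cV\subset\R^{N\times m}$ be a non-empty set of matrices of Frobenius norm one. It has \emph{row complexity at most $h$}, where $h\ge1$, if there is a set $\cU$ of at most $e^h$ unit vectors such that every row $v$ of every $V\in\cV$ lies in $2\norm v\operatorname{conv}(\pm\cU)$. Its \emph{width} is
\[
 w_M(\cV)=\sup_{\Lambda\in\R^{M\times m},\ \norm\Lambda_F\le1}\ \E\sup_{V\in\cV}|\sprod{\Lambda,GV}|,
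\]
where $G\in\R^{M\times N}$ has independent standard Gaussian entries.
\end{defi}

The width is usually easy to estimate, because $\Lambda$ is fixed before $G$ is drawn. Indeed, $\sprod{\Lambda,GV}=\sum_i\sprod{z_i,v_i}$, where the $v_i$ are the rows of $V$ and the $z_i$ are independent $\mathcal N(0,\Lambda^T\Lambda)$ vectors. For $m=1$, it is the Gaussian width of $\pm\cV$.

\begin{theo}\label{th:general}
Let $\cV$ have row complexity at most $h$, and let $0<\delta\le1/2$. If
\[
 M\ge C\delta^{-2}\,\tau(N,\delta)\,\big(w_M(\cV)^2+h\big),
\]
then, with probability at least $1-e^{-c\delta^2M}$,
\begin{equation}\label{eq:embed}
 \sup_{V\in\cV}\Big|\frac1M\norm{GV}_F^2-1\Big|\le\delta .
\end{equation}
Conversely, for any $M$, if \eqref{eq:embed} holds with probability at least $1/2$, then $M\ge w_M(\cV)^2/9$.
\end{theo}

\begin{rem}\label{rem:net}
The unit sphere of a $k$-dimensional real space has a $1/2$-net of at most $5^k$ points, and it lies in twice the convex hull of that net. If all rows lie in a union of $p$ subspaces of dimension at most $k$, we may therefore take $h=\log p+k\log5$. This covers any number of nested sparsity levels within the blocks.
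\end{rem}

\section{Applications to Grouped Random Access}

In this section $n_i=n\ge2$ and $\sigma_i=\sigma$ for all $i$. The HiRIP always requires $Mm\ge s\sigma$ measurements.

\subsection{Fourier pilots}

As in \cite{Gross}, let $B_i$ consist of $m$ uniformly sampled rows of the $n\times n$ Fourier matrix, each multiplied by a random sign. All choices are independent, and the entries are scaled to modulus $m^{-1/2}$.

\begin{cor}\label{cor:fourier}
Let $A$ be Gaussian and independent of the pilots. If
\[
 \min(m,M)\ge C\sigma\log^4(Nn)\qquad\text{and}\qquad Mm\ge Cs\sigma\log^8(Nn),
\]
then $\delta_{s,\sigma}(H)\le1/2$ with probability at least $1-e^{-cM}-(Nn)^{-\log^3(Nn)}$.
\end{cor}

The incoherence bound of \cite{Gross} asks for about $s^2\sigma$ measurements here, although it does not require $M\gtrsim\sigma$.

\subsection{Deterministic pilots}

Since the load is a one-sided quantity, moment estimates control it for explicit families. Let $\K=\R$, let $m=n$ be a power of two, and let $W$ be the orthogonal Walsh--Hadamard matrix. Take sign vectors $\epsilon_1,\dots,\epsilon_N\in\{\pm1\}^m$ such that a uniformly chosen one has $2q$-wise independent unbiased entries. Explicit lists with $N\le2(2m)^q$ are known \cite{ABI}.

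\begin{cor}\label{cor:det}
For $s=N$, every $\sigma\le m$ and every integer $q\ge1$, the pilots $B_i=\operatorname{diag}(\epsilon_i)W$ have $\delta^*=0$ and
\[
 \kappa\le2qN(\sigma/m)^{1-1/q}.
\]
Gaussian mixing gives $\delta_{N,\sigma}(H)\le1/2$ with probability at least $1-e^{-cM}$ if
\[
 Mm\ge CqN\sigma(m/\sigma)^{1/q}\log^4(eN).
\]
\end{cor}

No condition of the form $\sigma\lesssim\sqrt m$ appears.

\subsection{One shared pilot matrix}

If all groups use the same pilots, then $\kappa$ is of order $s$, and the HiRIP requires $M\gtrsim s$. The signals responsible for this have many groups on the same resource. Theorem \ref{th:general} allows us to exclude them.

\begin{cor}\label{cor:kron}
Let $A\in\R^{M\times N}$ be any matrix with $\delta_t(A)\le1/2$, where $1\le t\le N$. Let $B\in\R^{m\times n}$ have independent $\mathcal N(0,1/m)$ entries, and let $0<\delta\le1/2$. Suppose that
\[
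 m\ge C\delta^{-2}\,\tau(n,\delta)\,\big(\norm A^2\sigma\log(en/\sigma)+t\log(eN/t)\big).
\]
Then, with probability at least $1-e^{-c\delta^2m}$,
\[
 \big|\norm{(A\otimes B)x}^2-\norm x^2\big|\le\big(\delta+(1+\delta)\delta_t(A)\big)\norm x^2
\]
for all real $(N,\sigma)$-sparse $x$ in which each resource $j\in[n]$ belongs to the support of at most $t$ blocks.
\end{cor}

For Gaussian $A$ with $Ct\log(eN/t)\le M\le N$, we have $\delta_t(A)\le1/5$ and $\norm A^2\le CN/M$ with high probability. Up to logarithms, the conditions then read $Mm\gtrsim N\sigma$ and $M,m\gtrsim t$. This signal model is the distributed sparsity of Dasarathy, Shah, Bhaskar and Nowak \cite{DSBN}, who recovered a fixed signal using tensor products of sparse random matrices. Corollary \ref{cor:kron} gives a Euclidean isometry on all such signals at once.

\section{Conclusion}

For block operators with small isometry constants and $d\lesssim\kappa$, the number of slots needed for the HiRIP equals the load up to logarithms, and Gaussian mixing attains it. We have not determined the number of slots when $d\gg\kappa$. At bounded load, the worst case for Gaussian mixing lies between $\sqrt d$ and $d$, up to logarithms. We also do not claim that the logarithmic factors are optimal. Finally, our lower bound concerns the HiRIP of $H$ itself and does not exclude recovery by other means.

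\section{Proofs}\label{sec:proofs}

We use three standard facts; see \cite{LT,FR} for the first two.
\begin{enumerate}
\item[(F1)] A $\lambda$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\mathbb P(\pm(f-\E f)\ge t)\le e^{-t^2/(2\lambda^2)}$. For $p$ such functions, $\E\max_jf_j\le\max_j\E f_j+\lambda\sqrt{2\log p}$.
\item[(F2)] (Sudakov) A bounded set $K$ in Euclidean space is covered by at most $\exp(C\omega^2/r^2)$ balls of radius $r$, where $\omega=\E\sup_{y\in K}\sprod{g,y}$ and $g$ is standard Gaussian.
\item[(F3)] If $\E e^{\xi_i^2/K}\le2$ for $i\in[N]$, then $\E\max_{|S|\le s}\sum_{i\in S}\xi_i^2\le Ks\log(2N/s)$.
\end{enumerate}
For (F3), note that $\frac1s\sum_{i\in S}\xi_i^2/K\le\log\big(\frac1s\sum_{i=1}^Ne^{\xi_i^2/K}\big)$ when $|S|=s$, and apply Jensen's inequality.

\subsection{A covering estimate}

Fix $\cV$, $\cU$ and $h$ as in Theorem \ref{th:general}, and write $w=w_M(\cV)$. On $\R^{M\times m}$ define
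\[
 |\Lambda|=\max_{u\in\cU}\norm{\Lambda u},\qquad
 \cB_a=\{\Lambda:|\Lambda|\le a\},\qquad
 \cF=\{\Lambda:\norm\Lambda_F\le1\}.
\]
Then $|\cdot|$ is a seminorm and $|\Lambda|\le\norm\Lambda_F$. For $I\subset\cU$, let $P_I$ be the orthogonal projection onto the span of $I$. Let $\Gamma$ denote a standard Gaussian $M\times m$ matrix.

We cover a set in two alternating steps. First we name a few vectors of $\cU$, at a cost of order $h$ each. Then we approximate the matrix on their span only. The two costs add, which is why the theorem contains a sum. The first step is a greedy argument of the kind used for core-sets \cite{BHI}.

\begin{lem}\label{lem:greedy}
For $a\ge0$ and $I\subset\cU$, let
\[
 K_I=\{F:\norm{Fu}\le a\text{ for all }u\in I\}.
\]
Let $F_I(E)$ be the point of $K_I$ nearest to $E$ in Frobenius norm, and put $Q_I(E)=E-F_I(E)$.
\begin{enumerate}
\item[(a)] $\norm{Q_I(E)-Q_I(E')}_F\le\norm{(E-E')P_I}_F$ for all $E,E'$.
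\item[(b)] If $E\in\cB_a+r\cF$ and $\gamma>0$, then $F_I(E)\in\cB_{a+\gamma}$ for some $I$ with $|I|\le r^2/\gamma^2$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The set $K_I$ is closed and convex, so $Q_I$ is $1$-Lipschitz. It is also invariant under adding any matrix that vanishes on the span of $I$. Hence $Q_I(E)=Q_I(EP_I)$.

(b) Start with $I=\emptyset$, and abbreviate $F_I=F_I(E)$. If $\norm{F_Iu}>a+\gamma$ for some $u\in\cU$, pass to $I'=I\cup\{u\}$. Then
\[
 \norm{F_I-F_{I'}}_F\ge\norm{(F_I-F_{I'})u}>\gamma .
\]
Since $F_{I'}\in K_I$, the projection inequality for convex sets gives
\[
 \norm{E-F_{I'}}_F^2\ge\norm{E-F_I}_F^2+\norm{F_I-F_{I'}}_F^2>\norm{E-F_I}_F^2+\gamma^2 .
\]
Every $K_I$ contains $\cB_a$, so these squared distances never exceed $r^2$. The procedure therefore stops after at most $r^2/\gamma^2$ steps.
\end{proof}

\begin{lem}\label{lem:cover}
Let $\cL\subset\rho\cF$ be non-empty, with $\rho>0$. Suppose that $\alpha\ge0$ satisfies
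\begin{equation}\label{eq:alpha}
 \E\sup_{\Lambda\in\cL}\sprod{\Gamma,\Lambda P_I}\le\alpha\sqrt{|I|}\qquad\text{for all }I\subset\cU .
\end{equation}
For every $\varepsilon>0$ and every integer $J\ge1$, the set $\cL$ is covered by at most
\[
 \exp\big(CJ^3(h\rho^2+\alpha^2)/\varepsilon^2\big)
\]
translates of $\cB_\varepsilon+2^{-J}\rho\cF$.
\end{lem}

\begin{proof}
Put $\gamma=\varepsilon/J$ and $r_j=2^{-j}\rho$. For $j=0,\dots,J$ we cover $\cL$ by translates of $\cB_{j\gamma}+r_j\cF$. For $j=0$, one translate suffices.

Consider a translate at stage $j$, with center $Z$, and a point $\Lambda\in\cL$ in it. Apply Lemma \ref{lem:greedy} with $a=j\gamma$ and $E=\Lambda-Z$. This gives a set $I$ with $|I|\le D:=r_j^2/\gamma^2$. The number of possible sets $I$ is at most $(e^h+1)^D\le e^{2hD}$.

By (F2) and \eqref{eq:alpha}, the set $\cL P_I$ has an $r_j/2$-net of size at most
\[
 \exp(C\alpha^2D/r_j^2)=\exp(C\alpha^2/\gamma^2).
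\]
Choose $\Lambda'$ in this net with $\norm{(\Lambda-\Lambda')P_I}_F\le r_j/2$, and define the new center $Z'=Z+Q_I(\Lambda'-Z)$. By Lemma \ref{lem:greedy},
\[
 \Lambda-Z'=F_I(E)+\big(Q_I(\Lambda-Z)-Q_I(\Lambda'-Z)\big)\in\cB_{(j+1)\gamma}+r_{j+1}\cF .
\]
The center $Z'$ depends only on $Z$, $I$ and $\Lambda'$. So this stage increases the logarithm of the number of centers by at most $(2hr_j^2+C\alpha^2)/\gamma^2$. Summing over $j<J$ proves the claim.
\end{proof}

\subsection{Proof of Theorem \ref{th:general}}

Put
\[
 X_G(\Lambda)=\sup_{V\in\cV}|\sprod{\Lambda,GV}|,\qquad R(G)=\sup_{V\in\cV}\norm{GV}_F .
\]
The map $X_G$ is a seminorm, and
\begin{equation}\label{eq:X1}
 \E X_G(\Lambda)\le w\norm\Lambda_F,\qquad X_G(\Lambda)\le R(G)\norm\Lambda_F .
\end{equation}
For $V\in\cV$ with rows $v_i$, the definition of row complexity gives $\norm{\Lambda V^T}_F^2=\sum_i\norm{\Lambda v_i}^2\le4|\Lambda|^2$. Since $\sprod{\Lambda,GV}=\sprod{\Lambda V^T,G}$, it follows that
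\begin{equation}\label{eq:X2}
 |X_G(\Lambda)-X_{G'}(\Lambda)|\le2|\Lambda|\,\norm{G-G'}_F .
\end{equation}
We now chain, applying concentration to each link. Chaining of this type is used in the study of Gaussian chaos, for example in \cite{Latala}.

\begin{lem}\label{lem:chain}
Let $\cL$ be a deterministic set satisfying the assumptions of Lemma \ref{lem:cover}. For every integer $J\ge1$,
\[
 \E\sup_{\Lambda\in\cL}X_G(\Lambda)\le C\log(eMN)\Big(\rho w+J^{3/2}(\rho\sqrt h+\alpha)+2^{-J}\rho\,\E R(G)\Big).
\]
\end{lem}

\begin{proof}
Let $r=2^{-J}\rho$, $\varepsilon_\ell=2^{-\ell}\rho$ and $\ell_0=\lceil\log_2(2\sqrt{MN})\rceil$. For $1\le\ell\le\ell_0$, use Lemma \ref{lem:cover} at scale $\varepsilon_\ell$ to partition $\cL$ into $p_\ell$ cells. Choose one point of $\cL$ in each cell, and let $\pi_\ell(\Lambda)$ be the point chosen in the cell of $\Lambda$. Put $\pi_0=0$ and $p_0=1$. For $0\le\ell\le\ell_0$,
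\[
 \Lambda-\pi_\ell(\Lambda)\in\cB_{2\varepsilon_\ell}+2r\cF .
\]

For $\ell\ge1$, the link $\pi_\ell(\Lambda)-\pi_{\ell-1}(\Lambda)$ takes at most $p_\ell p_{\ell-1}$ values, each of Frobenius norm at most $2\rho$. For each value, fix a decomposition $F+E$ with $|F|\le6\varepsilon_\ell$ and $\norm E_F\le4r$. Then $\norm F_F\le4\rho$. By (F1), \eqref{eq:X1} and \eqref{eq:X2}, the expected maximum of $X_G$ over these links is at most
\[
 4\rho w+12\varepsilon_\ell\sqrt{2\log(p_\ell p_{\ell-1})}+4r\,\E R(G).
\]
By Lemma \ref{lem:cover}, the middle term is at most $CJ^{3/2}(\rho\sqrt h+\alpha)$.

For the remainder, \eqref{eq:X1} and \eqref{eq:X2} with $G'=0$ give
\[
 X_G\big(\Lambda-\pi_{\ell_0}(\Lambda)\big)\le4\varepsilon_{\ell_0}\norm G_F+2rR(G).
\]
The right-hand side has expectation at most $2\rho+2r\,\E R(G)$. Add these bounds and use $h\ge1$.
\end{proof}

We will apply this lemma to the random set $G\cV$, so we need \eqref{eq:alpha} for that set.

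\begin{lem}\label{lem:alpha}
If $h\le M$, then $\cL=G\cV$ satisfies \eqref{eq:alpha} with a random constant $\alpha(G)$ such that $\E\alpha(G)\le C\sqrt M(w+\sqrt h)$.
\end{lem}

\begin{proof}
For $I\neq\emptyset$, put $Y_I(G)=|I|^{-1/2}\,\E_\Gamma X_G(\Gamma P_I)$. Then $\alpha(G)=\max_IY_I(G)$ satisfies \eqref{eq:alpha}. Since $\E\norm{\Gamma P_I}_F\le\sqrt{M|I|}$, estimate \eqref{eq:X1} gives $\E Y_I\le w\sqrt M$.

By (F1),
\[
 \E_\Gamma|\Gamma P_I|=\E_\Gamma\max_{u\in\cU}\norm{\Gamma P_Iu}\le\sqrt M+\sqrt{2h}.
\]
So by \eqref{eq:X2}, the function $Y_I$ is $5\sqrt{M/|I|}$-Lipschitz. There are at most $e^{hD}$ sets $I$ of size $D$. For $t\ge1$, a union bound therefore gives
\[
 \mathbb P\Big(\alpha(G)>\sqrt M\big(w+5\sqrt{2(h+t)}\big)\Big)\le\sum_{D\ge1}e^{hD}e^{-(h+t)D}\le2e^{-t}.
\]
Integrating this tail proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:general}]
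Set
\[
 \Theta=\E\sup_{V\in\cV}\big|\norm{GV}_F^2-M\big| .
\]
We first show that $\Theta\le\delta M/6$. The standard estimate for Gaussian singular values gives
\[
 \Theta\le\E\norm{G^TG-M\,\mathrm{Id}}\le C(\sqrt{MN}+N).
\]
This suffices if $M\ge C_0N/\delta^2$ for a large constant $C_0$. Otherwise $\log(eMN)\le CL$, where $L=\log(eN/\delta)$, and we argue as follows.

Let $G'$ be an independent copy of $G$. We have
\[
 \norm{GV}_F^2-\norm{G'V}_F^2=\sprod{(G+G')V,(G-G')V},
\]
and the matrices $(G\pm G')/\sqrt2$ are independent and standard Gaussian. Jensen's inequality gives the usual decoupling estimate
\[
 \Theta\le2\,\E\sup_{V\in\cV}|\sprod{GV,G'V}|\le2\,\E\sup_{\Lambda\in G\cV}X_{G'}(\Lambda).
\]
Condition on $G$, and apply Lemma \ref{lem:chain} to $G'$ with $\rho=R(G)$ and $\alpha=\alpha(G)$. The hypothesis of the theorem implies $h\le M$, so Lemma \ref{lem:alpha} applies. Also $\E R(G)\le\sqrt{M+\Theta}$. We obtain
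\[
 \Theta\le C_1L\Big(J^{3/2}(w+\sqrt h)\sqrt{M+\Theta}+2^{-J}(M+\Theta)\Big)
\]
for an absolute constant $C_1\ge1$.

Choose $J=\lceil\log_2(14C_1L/\delta)\rceil\le C\log(L/\delta)$. If the constant in the hypothesis is large enough, then $C_1LJ^{3/2}(w+\sqrt h)\le\delta\sqrt M/14$. Hence $\Theta\le\delta(M+\Theta)/7$, which gives $\Theta\le\delta M/6$.

The function $f(G)=\sup_V\big|\norm{GV}_F-\sqrt M\big|$ is $1$-Lipschitz, and $\E f\le\Theta/\sqrt M$. By (F1), $f\le\delta\sqrt M/3$ with probability at least $1-e^{-\delta^2M/72}$. This implies \eqref{eq:embed}.

For the converse, suppose that \eqref{eq:embed} has probability at least $1/2$. The function $R$ is $1$-Lipschitz, so \eqref{eq:X1} and (F1) give
\[
 w\le\E R(G)\le\sqrt{3M/2}+\sqrt{2\log2}\le3\sqrt M.\qedhere
\]
\end{proof}

\subsection{Proofs of the HiRIP results}

\begin{proof}[Proof of Theorem \ref{th:main}]
If $\K=\C$, identify $\C^m$ with $\R^{2m}$ and use the real inner product. Let $T_i$ be the set of unit vectors of the form $B_ix_i$ with $x_i$ being $\sigma_i$-sparse. Let $\cV$ consist of the matrices with rows $c_iv_i$, where $v_i\in T_i$ and $(c_i)\in\R^N$ is an $s$-sparse unit vector. The rows lie in $\sum_i\binom{n_i}{\sigma_i}$ subspaces of real dimension at most $2\max_i\sigma_i$. By Remark \ref{rem:net}, the row complexity is at most $Cd$.

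To bound the width, define the seminorms $q_i(z)=\max_{v\in T_i}\sprod{z,v}$. The sum of the rows of any $V\in\cV$ equals $\sum_iB_ix_i$ for an $(s,\sigma)$-sparse $x$ with $\norm x^2\le(1-\delta^*)^{-1}\le2$. By duality,
\begin{equation}\label{eq:dual}
 \sum_{i\in S}q_i(z)^2\le2\kappa\norm z^2\qquad\text{whenever }|S|\le s .
\end{equation}
Fix $\Lambda$ with $\norm\Lambda_F\le1$. Let $z_i=\Lambda^Tg_i$, where $g_i$ is the $i$-th column of $G$, and let $b_i^2=\E q_i(z_i)^2$. The $z_i$ have a common law with $\E\norm{z_i}^2\le1$. So by \eqref{eq:dual}, any $s$ of the numbers $b_i^2$ have sum at most $2\kappa$. Order them decreasingly. Then $b_i^2\le2\kappa/s$ for $i>s$.

As a function of $g_i$, the variable $q_i(z_i)$ has mean at most $b_i$ and Lipschitz constant $\max_{v\in T_i}\norm{\Lambda v}\le b_i$. Put $\xi_i=q_i(z_i)/b_i$, with $\xi_i=0$ if $b_i=0$. By (F1), $\E e^{\xi_i^2/C}\le2$. Now (F3) gives
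\begin{align*}
 \E\sup_{V\in\cV}|\sprod{\Lambda,GV}|^2
 &=\E\max_{|S|\le s}\sum_{i\in S}b_i^2\xi_i^2\\
 &\le\sum_{i\le s}b_i^2+\frac{2\kappa}s\,\E\max_{|S|\le s}\sum_{i\in S}\xi_i^2
 \le C\kappa\log(eN/s).
\end{align*}
Thus $w_M(\cV)^2\le C\kappa\log(eN/s)$. For real $A=G/\sqrt M$, Theorem \ref{th:general} yields
\[
 (1-\delta)\sum_i\norm{B_ix_i}^2\le\norm{Hx}^2\le(1+\delta)\sum_i\norm{B_ix_i}^2
\]
for all $(s,\sigma)$-sparse $x$. The claim follows from the definition of $\delta^*$.

For complex $A=(G_1+\mathrm iG_2)/\sqrt{2M}$, write
\[
 AV=\frac1{\sqrt M}[G_1,G_2]\,V',\qquad V'=\frac1{\sqrt2}\begin{pmatrix}V\\ \mathrm iV\end{pmatrix}.
\]
Since $\mathrm i\cV=\cV$, the set of all such $V'$ has row complexity at most $Cd$ and width at most $\sqrt2\,w_M(\cV)$. Apply Theorem \ref{th:general} to this set, using $\tau(2N,\delta)\le C\tau(N,\delta)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
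Testing $H$ on single blocks gives $\norm{a_i}^2\ge(1-\eta)/(1+\delta^*)$. Let $x$ attain $\kappa$, and let $S$ be its set of non-zero blocks. Choose a unit vector $u$ with $u^*\sum_iB_ix_i=\sqrt\kappa$. For $i\in S$, put $\beta_i=u^*B_ix_i/\norm{x_i}$. By the Cauchy--Schwarz inequality, $\sum_{i\in S}|\beta_i|^2\ge\kappa$.

For any unit vector $(c_i)\in\K^S$, the vector $x'$ with blocks $c_ix_i/\norm{x_i}$ is an $(s,\sigma)$-sparse unit vector. It satisfies $(\mathrm{Id}\otimes u^*)Hx'=\sum_ic_i\beta_ia_i$. The matrix with columns $\beta_ia_i$ therefore has squared operator norm at most $1+\eta$. Its rank is at most $M$, so
\[
 M(1+\eta)\ge\sum_{i\in S}|\beta_i|^2\norm{a_i}^2\ge\kappa\,\frac{1-\eta}{1+\delta^*}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:example}]
Let $\mathcal S$ be the set of matrices $F\in\{\pm M^{-1/2}\}^{M\times N}$ with $\norm F\le C_0$ whose columns satisfy $|\sprod{f_i,f_j}|\le C_0\sqrt{\log M/M}$ for $i\ne j$. For large $C_0$, a uniformly random sign matrix with this scaling belongs to $\mathcal S$ with probability tending to one.

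Define isometries $B_i:\R^{\mathcal S}\to\R^M\otimes\R^{\mathcal S}$ by $B_ie_F=f_i\otimes e_F$. Then
\[
 \Big\Vert\sum_iB_ix_i\Big\Vert^2=\sum_{F\in\mathcal S}\Big\Vert\sum_ix_i(F)f_i\Big\Vert^2\le C_0^2\norm x^2,
\]
so $\kappa\le C_0^2$. Also $\mu\le C_0\sqrt{\log M/M}$, and $|\mathcal S|\le2^{4M^2}$ gives $d\le CM^2$.

With probability tending to one, the entrywise sign matrix $F=M^{-1/2}\operatorname{sign}(A)$ belongs to $\mathcal S$. For the unit vector with blocks $x_i=e_F/\sqrt N$,
\[
 \norm{Hx}^2=\frac{\norm{AF^T}_F^2}N\ge\frac{\sprod{A,F}^2}{MN}.
\]
By the law of large numbers, the right-hand side converges in probability to $8/\pi>2$.
\end{proof}

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary \ref{cor:fourier}]
Let $B=[B_1,\dots,B_N]$. The rows of $\sqrt m\,B$ are independent and identically distributed, with unimodular entries. The independent signs make them isotropic. Thus $B$ is a normalized sampling matrix of a bounded orthonormal system.

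For a large constant $C_0$, let $t=\min\{s,\lfloor m/(C_0\sigma\log^4(Nn))\rfloor\}$. The hypothesis gives $t\ge1$. By \cite[Theorem 12.31]{FR}, the bound $m\ge C_0t\sigma\log^4(Nn)$ implies $\delta_{t\sigma}(B)\le1/5$ with probability at least $1-(Nn)^{-\log^3(Nn)}$. On this event $\delta^*\le1/5$, and \eqref{eq:split} gives
\[
 \kappa\le C\big(1+s\sigma\log^4(Nn)/m\big).
\]
Moreover $d\le C\sigma\log(Nn)$ and $\tau(N,1/5)\le C\log^3(eN)$. Apply Theorem \ref{th:main} with $\delta=1/5$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:det}]
Fix a unit vector $u$, and choose $i$ uniformly from $[N]$. Each entry of $B_i^Tu$ is a linear combination of $2q$-wise independent signs, with variance $1/m$. By Khintchine's inequality, its $2q$-th moment is at most $(2q/m)^q$. H\"older's and Jensen's inequalities give
\[
 \frac1N\sum_i\max_{|S|\le\sigma}\norm{(B_i^Tu)_S}^2
 \le\sigma^{1-1/q}\Big(\frac1N\sum_i\norm{B_i^Tu}_{2q}^{2q}\Big)^{1/q}
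 \le2q(\sigma/m)^{1-1/q}.
\]
By duality, the maximum of the left-hand side over $u$ is $\kappa/N$.

Pairwise independence forces $N\ge m$, so $dm\le CN\sigma\log(eN)$. The last claim follows from Theorem \ref{th:main} with $s=N$ and $\delta=1/2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:kron}]
Let $X\in\R^{n\times N}$ have columns $x_i$. Then $\norm{(A\otimes B)x}=\norm{BXA^T}_F$. The rows of $X$ are $t$-sparse, so
\[
 \big|\norm{XA^T}_F^2-\norm x^2\big|\le\delta_t(A)\norm x^2 .
\]
Let $\cV\subset\R^{n\times M}$ consist of the normalized matrices $XA^T$ for all admissible $x\ne0$. Their rows lie in $\binom Nt$ subspaces of dimension at most $t$. The row complexity is thus at most $Ct\log(eN/t)$.

Fix $\Lambda\in\R^{m\times M}$ with $\norm\Lambda_F\le1$, and let $z_1,\dots,z_n$ be independent $\mathcal N(0,\Lambda^T\Lambda)$ vectors. Each $V\in\cV$ equals $XA^T$ with $\norm X_F^2\le2$, and its rows satisfy $\sum_j\sprod{z_j,v_j}=\sum_{j,i}X_{ji}\sprod{z_j,a_i}$. The columns of $X$ are $\sigma$-sparse. The Cauchy--Schwarz inequality and (F3) therefore give
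\begin{align*}
 \E\sup_{V\in\cV}\Big|\sum_j\sprod{z_j,v_j}\Big|^2
 &\le2\sum_i\E\max_{|S|\le\sigma}\sum_{j\in S}\sprod{z_j,a_i}^2\\
 &\le C\sigma\log(en/\sigma)\sum_i\norm{\Lambda a_i}^2
 \le C\norm A^2\sigma\log(en/\sigma).
\end{align*}
Apply Theorem \ref{th:general} to the Gaussian matrix $\sqrt m\,B$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Gross} B.~Gro\ss, A.~Flinth, I.~Roth, J.~Eisert and G.~Wunder. Hierarchical sparse recovery from hierarchically structured measurements with application to massive random access. arXiv:2105.03169.

\bibitem{Flinth} A.~Flinth, B.~Gro\ss, I.~Roth, J.~Eisert and G.~Wunder. Hierarchical isometry properties of hierarchical measurements. arXiv:2005.10379.

\bibitem{HiHTP} I.~Roth, M.~Kliesch, A.~Flinth, G.~Wunder and J.~Eisert. Reliable recovery of hierarchically sparse signals for Gaussian and Kronecker product measurements. arXiv:1612.07806.

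\bibitem{Kron} I.~Roth, A.~Flinth, R.~Kueng, J.~Eisert and G.~Wunder. Hierarchical restricted isometry property for Kronecker product measurements. arXiv:1801.10433.

\bibitem{Tropp} J.~A.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.

\bibitem{BKR} P.~Boufounos, G.~Kutyniok and H.~Rauhut. Sparse recovery from combined fusion frame measurements. \emph{IEEE Trans. Inf. Theory} 57, 2011.

\bibitem{ADR} U.~Ayaz, S.~Dirksen and H.~Rauhut. Uniform recovery of fusion frame structured sparse signals. \emph{Appl. Comput. Harmon. Anal.} 41, 2016.

\bibitem{KMR} F.~Krahmer, S.~Mendelson and H.~Rauhut. Suprema of chaos processes and the restricted isometry property. \emph{Comm. Pure Appl. Math.} 67, 2014.

\bibitem{Gordon} Y.~Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1317, Springer, 1988.

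\bibitem{MCGMT} A convex Gaussian min-max theorem for matrix variables. Preprint, arXiv:2612.44434.

\bibitem{MGordon} A matrix Gordon inequality for non-convex min-max problems via nested Gibbs measures. Preprint, arXiv:2612.20278.

\bibitem{ABI} N.~Alon, L.~Babai and A.~Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. \emph{J. Algorithms} 7, 1986.

\bibitem{DSBN} G.~Dasarathy, P.~Shah, B.~N.~Bhaskar and R.~Nowak. Sketching sparse matrices, covariances, and graphs via tensor products. \emph{IEEE Trans. Inf. Theory} 61, 2015.

\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{FR} S.~Foucart and H.~Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.

\bibitem{BHI} M.~B\u{a}doiu, S.~Har-Peled and P.~Indyk. Approximate clustering via core-sets. In \emph{Proc. STOC}, 2002.

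\bibitem{Latala} R.~Lata{\l}a. Estimates of moments and tails of Gaussian chaoses. \emph{Ann. Probab.} 34, 2006.

\end{thebibliography}
\end{document}
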